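# Sharp error bounds for mean-field approximations of spiking neurons with pre-synaptic depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of quadratic integrate-and-fire (QIF) neurons with pre-synaptic plasticity have been described by a Poissonian, an adiabatic and a multi-population approximation. Here, we determine how accurate these descriptions can be. We consider infinite networks with purely depressing synapses and Lorentzian heterogeneity of small width $\Delta$. Network and model receive the same total input, of amplitude at most $A$, and we measure the worst-case error of the mean depression. The product $\beta=\alpha\tau_x$ of depression strength and recovery time is held fixed, and $L=\ln(A/\Delta)$.

We prove that the Poissonian and adiabatic errors equal $(\beta^2A/4+o(1))/L^2+O(\alpha)$, so reducing the heterogeneity helps only logarithmically. In the slow-depression limit $\alpha\to0$, we then find, up to constant factors and for every $M$, the smallest error attainable with $M$ Lorentzian sub-populations. It stays of order $1/L^2$ until $M$ exceeds $\ln L$, and it is of order $1/(ML)$ for $M\ge A/\Delta$. Explicit divisions of the network attain these orders. In the same limit, the published division with fixed $M\ge2$ has an error of order $1/L$, asymptotically larger than that of the undivided model.

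## I. Accuracy of Low-Dimensional Descriptions of Spiking Neural Networks

Neural mass models replace a large population of neurons by a few collective variables. For all-to-all coupled QIF neurons with Lorentzian excitabilities, this replacement is exact [1,2]. Pre-synaptic short-term plasticity [3] breaks the derivation, because each spike is weighted by the history of the neuron that emitted it.

Gast, Knösche and Schmidt [4] compared three ways around this difficulty. The Poissonian approximation, taken from [5,6], drives the synapses by the population rate. The adiabatic approximation reconstructs the distribution of synaptic states from stationary profiles. The multi-population approximation divides the Lorentzian into $M$ narrower ones and applies the Poissonian approximation to each. In the simulations of [4], the Poissonian model performed well at small heterogeneity, and this observation motivated the division into sub-populations. Lorentzian mixtures have since been fitted to general parameter distributions of phase oscillators [7], and the stability of stochastic integrate-and-fire networks with depression has been analyzed rigorously [8]. We are not aware of earlier sharp error bounds for the three approximations.

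In this work, we ask how small the heterogeneity must be, and how much can be gained from the best choice of sub-populations. We use the fact that the spikes of a QIF neuron are the zeros of a solution of a Schrödinger equation. The firing rate, as a function of excitability, is then an integrated density of states. Craig and Simon [9] derived the log-Hölder continuity of this function from the Thouless formula. Bourgain and Klein [10] proved a version for finite intervals, and Gan and Krüger [11] showed that the modulus is optimal for discrete operators. Lemma 1 below adapts the argument of [9] to give the constant we need.

We also borrow the exponential accuracy of the trapezoidal rule [12], the classical use of Blaschke products in lower bounds for quadrature, and reflectionless potentials [13–15]. The condition in Lemma 6 resembles the density constraint for soliton gases [16]. The new results are the error laws in Theorems 1–4.

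The next section defines the error, and Sec. III reduces it to spike counts. Section IV treats the single-population models. Sections V and VI treat the multi-population approximation.

## II. Closure Error of QIF Networks with Pre-Synaptic Depression

We consider the network of [4] with infinitely many neurons, membrane time constant $\tau=1$ and purely depressing synapses ($U_0=1$):
$$
\dot V_i=V_i^2+\xi_i+a(t),\qquad \tau_x\dot X_i=1-X_i. \tag{1}
$$
When $V_i$ reaches $+\infty$, it is reset to $-\infty$ and $X_i$ is multiplied by $1-\alpha$, where $0<\alpha\le1/2$. The offsets $\xi_i=\eta_i-\bar\eta$ follow the Lorentzian law $g$ with center $0$ and half-width $\Delta$. The *drive* $a=\bar\eta+I+Jr_{\rm eff}$ collects the mean excitability, the external input and the recurrent input. Initially, $X_i=1$ and the voltages follow a Lorentzian independent of $\xi_i$.

With $\beta=\alpha\tau_x$, the population mean of $X_i$ obeys
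$$
\tau_x\dot{\bar X}=1-\bar X-\beta r_{\rm eff}. \tag{2}
$$
An error in $\bar X$ is therefore a low-pass filtered error in the effective rate $r_{\rm eff}$.

A *design* $Q$ consists of $M$ weights $w_m\ge0$ with sum one and $M$ Lorentzians $g_m$ with centers $\xi_m$ and half-widths $\Delta_m\ge0$. Its firing rate equations are
$$
\begin{aligned}
\dot r_m&=\Delta_m/\pi+2r_mv_m,\\
\dot v_m&=v_m^2+\xi_m+a(t)-\pi^2r_m^2,\\
\tau_x\dot x_m&=1-x_m-\beta x_mr_m,
\end{aligned} \tag{3}
$$
with the initial state of the network and the prediction $x_Q=\sum_mw_mx_m$. The choice $M=1$, $g_1=g$ is the model $\mathrm{FRE}_{\rm Poisson}$. The multi-population model of [4] has equal weights, centers $\Delta\tan\frac{\pi(2m-M-1)}{2(M+1)}$, and widths proportional to $\Delta$.

We call a measurable drive *admissible* if $|a|\le A$, and define
$$
E_\alpha(Q)=\sup_{|a|\le A}\ \sup_{t\ge0}|\bar X(t)-x_Q(t)|,\qquad E(Q)=\limsup_{\alpha\to0}E_\alpha(Q). \tag{4}
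$$
The limit is taken at fixed $\beta$ and describes slow depression. For $J=0$, Eq. (4) is the prediction error. For $J\ne0$, it is the error made by the closure when it is given the total input of the network. Any drive is realized by $I=a-\bar\eta-Jr_{\rm eff}$.

Throughout, $L=\ln(A/\Delta)$ and $g[\varphi]=\int\varphi\,dg$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $A$ and $\beta$.

A design faces two problems. (a) The mixture $\nu=\sum_mw_mg_m$ must reproduce $g$. (b) Each sub-population must be nearly homogeneous. With the tails $G(\xi)=g((\xi,\infty))$ and $G_m(\xi)=g_m((\xi,\infty))$, we measure the two failures by
$$
D=\sup_\xi\Big|G-\sum_mw_mG_m\Big|,\qquad W=\sup_\xi\sum_mw_mG_m(1-G_m). \tag{5}
$$
For $\mathrm{FRE}_{\rm Poisson}$, $D=0$ and $W=1/4$.

## III. Analytical Bounds for Microscopic Spike Counts

Fix $t$, and let $N(s)$ be the number of spikes of a neuron in the window $(t-s\tau_x,t]\cap(0,\infty)$. By the exact reduction of [2], $r_m$ is the firing rate of a population with offset law $g_m$. Writing $\mathbb E_m$ for the average over that population, we have
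$$
X(t)=\int_0^\infty e^{-s}(1-\alpha)^{N(s)}ds,\qquad x_m(t)=\int_0^\infty e^{-s}e^{-\alpha\mathbb E_mN(s)}ds.
$$
Both formulas can be checked by substitution.

Let $n(\xi)$ be the count of a neuron that is reset at the start of the window. By Sturm's theorems, $n$ is nondecreasing, and every neuron with offset $\xi$ has $N-n(\xi)\in\{0,1\}$. Moreover, $|(1-\alpha)^N-e^{-\alpha N}|\le\alpha$. With $Z=\alpha n$, which depends on $s$, we obtain
$$
\bar X(t)-x_Q(t)=\int_0^\infty e^{-s}\Big(g[e^{-Z}]-\sum_mw_me^{-g_m[Z]}\Big)ds+O(\alpha). \tag{6}
$$
The error is thus controlled by how quickly the count can grow with $\xi$.

**Lemma 1.** *For an admissible drive, a window of length $T$ and $\delta>0$,*
$$
n(\delta)-n(-\delta)\le2+T\mu(\delta),\qquad \mu(\delta)=\inf_{Y>0}\frac{2\sqrt{A+Y}}{\ln(1+Y^2/\delta^2)}.
$$

The choice $Y=\delta$ gives $\mu(\delta)\le3\sqrt{A+\delta}$. The choice $Y=1/\ln(1/\delta)$ gives $\mu(\delta)\le(\sqrt A+o(1))/\ln(1/\delta)$ as $\delta\to0$.

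*Proof.* Take the window to be $(0,T]$ and put $k=\sqrt{A+Y}$. For complex $\zeta$, solve
$$
\ddot\psi=-(a+\zeta)\psi,\qquad \psi(0)=1,\quad\dot\psi(0)=-ik.
$$
Define $\Omega=-\operatorname{Im}(\bar\psi\dot\psi)$, $H=k^2|\psi|^2+|\dot\psi|^2$ and $\Phi=k\psi+i\dot\psi$. Since $\dot\Omega=|\psi|^2\operatorname{Im}\zeta$, we have $\Omega\ge k$ for $\operatorname{Im}\zeta\ge0$. From $|\Phi|^2=H+2k\Omega$ and $H\ge2k\Omega$, it follows that $4k^2\le|\Phi|^2\le2H$ there. For $|\zeta|\le Y$,
$$
\dot H=2\operatorname{Re}\big[(k^2-a-\zeta)\psi\bar{\dot\psi}\big]\le2kH.
$$
At time $T$, therefore, $|\Phi(iY)/\Phi(0)|\le e^{kT}$.

As a function of $\zeta$, $\Phi$ is entire of order at most $1/2$, and its zeros $\zeta_j$ lie in the lower half-plane. Hadamard's theorem gives $\Phi(\zeta)=\Phi(0)\prod_j(1-\zeta/\zeta_j)$. For real $\xi$, put $\vartheta(\xi)=-\arg\Phi/\pi$, with the argument continued from time zero. Then $\vartheta'$ is the sum of the Lorentzian densities with centers $\operatorname{Re}\zeta_j$ and half-widths $|\operatorname{Im}\zeta_j|$. For $y\ge0$, the mean of $\ln|\xi-iy|$ under the $j$th density is $\ln|\zeta_j-iy|$. Hence
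$$
\int\tfrac12\ln(1+Y^2/\xi^2)\,\vartheta'(\xi)\,d\xi=\ln|\Phi(iY)/\Phi(0)|\le kT,
$$
and so $\vartheta(\delta)-\vartheta(-\delta)\le2kT/\ln(1+Y^2/\delta^2)$.

For real $\xi$, the voltage of the reset neuron is $-\operatorname{Im}\dot\psi/\operatorname{Im}\psi$, and $\arg\psi$ decreases strictly in time. Thus $n=\lfloor-\arg\psi(T)/\pi\rfloor$. Since $\operatorname{Re}(\Phi/\psi)>0$, we have $-3/2<n-\vartheta<1/2$. ∎

**Lemma 2.** *For every design and $0<\delta\le1$,*
$$
E_\alpha(Q)\le\beta\mu(\delta)D+\beta^2\mu(\delta)^2W+C\alpha+C\int_{|\xi|>\delta}\sqrt{1+|\xi|}\,d(g+\nu). \tag{7}
$$

*Proof.* In Eq. (6), replace $Z$ by $Z(\delta)$ for $\xi>\delta$ and by $Z(-\delta)$ for $\xi<-\delta$. By Lemma 1, this costs at most the last term of (7). The new $Z$ is monotone, with total increase at most $R=2\alpha+\beta s\mu(\delta)$. Therefore $|g[e^{-Z}]-\nu[e^{-Z}]|\le RD$. Taylor's theorem gives
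$$
0\le g_m[e^{-Z}]-e^{-g_m[Z]}\le\tfrac12\operatorname{Var}_{g_m}Z.
$$
Up to a constant, $Z$ is an integral of indicator functions of half-lines over a range of length at most $R$. The Cauchy–Schwarz inequality then gives $\sum_mw_m\operatorname{Var}_{g_m}Z\le R^2W$. It remains to integrate $RD+R^2W/2$ against $e^{-s}$. ∎

For lower bounds, we use drives of period $P$. Each neuron then has a long-time firing rate $\rho(\xi)\le\sqrt{A+|\xi|}/\pi$, which is nondecreasing in $\xi$. We call $\rho$ the *profile* of the drive. By the usual estimate for rotation numbers of circle maps, a window of length $T$ contains $\rho T+O(1+\rho P)$ spikes. Define
$$
F(\rho)=\frac{\beta\rho}{1+\beta\rho},\qquad \mathcal N[\rho]=g[F(\rho)],\qquad \mathcal M[\rho]=\sum_mw_mF(g_m[\rho]).
$$
The formulas for $X$ and $x_m$ give, for large $t$,
$$
\begin{aligned}
1-\bar X&=\mathcal N[\rho]+O(\alpha+\alpha Pg[\rho]),\\
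1-x_Q&=\mathcal M[\rho]+O(\alpha+\alpha P\nu[\rho]).
\end{aligned} \tag{8}
$$
Consequently,
$$
|\mathcal N[\rho]-\mathcal M[\rho]|\le E(Q) \tag{9}
$$
for every profile of an admissible periodic drive, and for every uniform limit of such profiles. Both functionals are monotone and subadditive in $\rho$.

A train of rectangular pulses produces a profile that is almost a step.

**Lemma 3.** *Let $|\xi_0|\le A/2$, $b=A-|\xi_0|$ and $d=\pi/(2\sqrt b)$. Let the drive alternate between $b-\xi_0$ for a time $d$ and $-b-\xi_0$ for a time $P-d$. Put $y_0=4be^{-\sqrt b(P-d)}$. If $P$ is large enough, depending only on $A$, then*
$$
\rho(\xi)=0\ \text{ for }\xi-\xi_0\le-y_0,\qquad \rho(\xi)=1/P\ \text{ for }y_0\le\xi-\xi_0\le b/2.
$$

*Proof.* Put $y=\xi-\xi_0$ and $k_\pm=\sqrt{b\pm y}$. The period matrix of $\ddot\psi=-(a+\xi)\psi$ has trace
$$
2\cos(k_+d)\cosh(k_-(P-d))-\frac{2y}{k_+k_-}\sin(k_+d)\sinh(k_-(P-d)).
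$$
For $0<|y|\le b/2$, both terms have the sign of $-y$. As $P\to\infty$, the modulus of the second term tends to $4$ at $y=\pm y_0$, and to infinity at $y=b/2$. At these three points there is thus a real Floquet solution whose multiplier has the sign of $-y$. It has at most one zero in each of the two phases.

For $y>0$, its number of zeros per period is odd and hence equals one. For $y=-y_0$, the number is even, and it is at most one by monotonicity of $\rho$. Monotonicity also covers the remaining values of $y$. ∎

## IV. Error Under the Poissonian and Adiabatic Assumptions

The two adiabatic models $\mathrm{FRE}_{\rm aa}$ of [4] use the same $r$ and $v$ as $\mathrm{FRE}_{\rm Poisson}$. They replace $r_{\rm eff}=xr$ by $g[\tilde x\tilde r]$. Here $\tilde r(\xi)=\sqrt{(\xi+I_r)_+}/\pi$ and $\tilde x(\xi)\in[0,1]$ are stationary profiles with means $r$ and $x$. We let $x$ evolve by the balance equation (2) with this effective rate.

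**Theorem 1.** *Fix $A$ and $\beta$. As $\Delta\to0$, uniformly in $\alpha$, $\mathrm{FRE}_{\rm Poisson}$ and both versions of $\mathrm{FRE}_{\rm aa}$ have the error*
$$
E_\alpha=\frac{\beta^2A/4+o(1)}{L^2}+O(\alpha). \tag{10}
$$
*Moreover, $E_\alpha\asymp\alpha+L^{-2}$ for all sufficiently small $\Delta$.*

*Proof.* We begin with $\mathrm{FRE}_{\rm Poisson}$. The upper bound is Lemma 2 with $\delta=\Delta L^3$, for which the last term of (7) is $O(L^{-3})$.

For the lower bound, apply Lemma 3 with $\xi_0=0$ and $y_0=\Delta/L^3$. The step then has height $h=1/P=(\sqrt A+o(1))/L$. The transition zone and the tail $\xi>A/2$ contribute $O(L^{-3})$, so that
$$
\mathcal M-\mathcal N=F(h/2)-\tfrac12F(h)+O(L^{-3})=\tfrac14\beta^2h^2+O(L^{-3}).
$$
Since $Pg[\rho]=O(1)$, Eq. (8) completes the proof of (10).

Next, take the constant drive $a=A$. A neuron with rate $\rho>0$ has $1-X$ equal to $\beta\rho X^-$ on time average, where the stationary value before a spike is
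$$
X^-=\frac{e^y-1}{e^y-1+\alpha},\qquad y=\frac{\alpha}{\beta\rho}.
$$
This value is at least $y/(y+\alpha)=1/(1+\beta\rho)$. For $|\xi|\le A/2$ the excess is at least $c\alpha$, because $e^y-1\ge y+y^2/2$ and $y\asymp\alpha$. The time average of $1-\bar X$ is therefore at least $\mathcal N+c\alpha$.

The model converges to its equilibrium, at which $1-x=\mathcal M$. Since $|\rho(\xi)-\rho(0)|\le\sqrt{|\xi|}/\pi$ and $g[\sqrt{|\xi|}]=\sqrt{2\Delta}$, we have $|\mathcal N-\mathcal M|\le C\sqrt\Delta$. Thus $E_\alpha\ge c\alpha-C\sqrt\Delta$. Combined with (10), this gives $E_\alpha\asymp\alpha+L^{-2}$.

Finally, the adiabatic models satisfy
$$
|g[\tilde x\tilde r]-xr|=\big|g[(\tilde x-x)(\tilde r-\tilde r(0))]\big|\le\sqrt{2\Delta}/\pi.
$$
Subtracting the two equations for $x$ shows that their prediction stays within $\beta\sqrt{2\Delta}/\pi$ of the Poissonian one. ∎

The extremal input has a simple effect. Each pulse carries the median neuron from rest to threshold. During the following pause, differences of order $\Delta$ grow exponentially, and only the more excitable half of the population fires. The same half fires in every cycle, whereas the model spreads the depression over all synapses.

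As an illustration, take $\beta=5$, as in several simulations of [4], and $A=4$. Neglecting the transition zone, the tail and the $O(\alpha)$ terms, the model overestimates the mean of $r_{\rm eff}$ by the factor $(1+\beta h)/(1+\beta h/2)$. This is an excess of 29% for $P=6$, which resolves $\Delta=10^{-2}$. It is still 20% for $P=10$, which resolves $\Delta=10^{-5}$.

Recurrent feedback in the model cannot remove this discrepancy. Dividing the equation for $x$ by $x$ shows that, for any $J$ and any input, solutions of $\mathrm{FRE}_{\rm Poisson}$ with $x$ bounded away from zero have time averages $\langle1/x\rangle=1+\beta\langle r\rangle$. Under the pulse train, the network violates this identity by at least $cL^{-2}-C\alpha$. No solution of the model can therefore match both its depression and its mean rate to better than this order.

## V. Optimal Division of a Lorentzian into Sub-Populations

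We first consider designs of *fixed shape*, in which $M$, $w_m$, $\xi_m/\Delta$ and $\Delta_m/\Delta$ do not depend on $\Delta$. Then $D$ does not depend on $\Delta$ either.

**Theorem 2.** *A design of fixed shape has $E(Q)=(\beta\sqrt A\,D+o(1))/L$ as $\Delta\to0$. For the design of [4] with any $M\ge2$, $D>0$.*

*Proof.* The upper bound is Lemma 2 with $\delta=\Delta L^3$. For the lower bound, fix $\xi_0/\Delta$ so that $\xi_0$ is not an atom of $\nu$ and nearly attains the supremum defining $D$. Lemma 3 with $y_0=\Delta/L^3$ gives a step of height $h=(\sqrt A+o(1))/L$, for which
$$
\mathcal N-\mathcal M=\beta h\Big(G(\xi_0)-\sum_mw_mG_m(\xi_0)\Big)+o(1/L).
$$
Now apply (9). If $D=0$, then $\nu=g$, and a comparison of poles shows that every $g_m$ with positive weight equals $g$. This fails for the design of [4], whose centers are distinct. ∎

At small enough heterogeneity, this division therefore increases the worst-case error. To describe the best division, put
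$$
\lambda=\ln\Big(2+\frac{L}{\ln2M}\Big),\qquad \varepsilon=\min\{1,\lambda/M\},\qquad \Lambda=\ln(e/\varepsilon). \tag{11}
$$

**Theorem 3.** *Fix $A$ and $\beta$. There is $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and all $M\ge1$, the infimum over designs with $M$ sub-populations satisfies*
$$
\inf_QE(Q)\asymp\frac{\varepsilon\Lambda}{L(L+\Lambda)}. \tag{12}
$$
*For $\ln M\le L/4$, this order is attained by*
$$
w_m=\frac1M,\qquad \xi_m+i\Delta_m=\Delta\tan\frac{\pi(2m-M-1)+i\lambda}{2M}. \tag{13}
$$
*For $\ln M>L/4$, it is attained by homogeneous sub-populations.*

The right side of (12) is of order $L^{-2}$ for $M\le\ln L$, and of order $1/(ML)$ for $\ln M>L/4$. The proof occupies this section and the next. Its first ingredient is a sharp trade-off between problems (a) and (b).

**Lemma 4.** *Let $\lambda\ge\ln2$ be arbitrary, and define $\varepsilon,\Lambda$ from it as in (11).*

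*(i) The design (13) has $\nu\le3g$, $D\le Ce^{-\lambda}/M$ and $W\le C\varepsilon\Lambda$.*

*(ii) If $\lambda\ge10$, every design with $D\le e^{-\lambda}/M$ has $W\ge c\varepsilon\Lambda$.*

*Proof.* Map the upper half-plane to the unit disk by $z=(\zeta-i\Delta)/(\zeta+i\Delta)$. Then $g$ becomes the uniform law on the circle, and half-lines become arcs with one end at $1$. The law $g_m$ becomes the harmonic measure seen from the image $z_m$ of $\xi_m+i\Delta_m$. Put $\varepsilon_m=1-|z_m|$. If $\varepsilon_m>0$, the density of this measure at angular distance $d$ from $z_m$ is comparable to $\varepsilon_m/(\varepsilon_m+d)^2$.

(i) The points $z_m$ are equally spaced on the circle of radius $e^{-\lambda/M}$, so $\varepsilon_m\asymp\varepsilon$. Averaging their Poisson kernels gives
$$
\frac{d\nu}{dg}=1+2\sum_{k\ge1}e^{-k\lambda}\cos\big(kM(\phi-\phi_0)\big)
$$
for some $\phi_0$. This proves the first two claims. Next, $G_m(1-G_m)\le C\varepsilon/(\varepsilon+d_m)$, where $d_m$ is the angular distance from $z_m$ to the nearer end of the arc. The average over $m$ is at most $C(1/M+\varepsilon\Lambda)\le C\varepsilon\Lambda$.

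(ii) Consider the rational function
$$
\Psi(z)=\sum_m\frac{w_mz}{z-z_m}-1.
$$
For $|z|>1$, it equals $\int z(z-e^{i\phi})^{-1}d(\nu-g)$. On the circle of radius $R_0=e^{1/M}$, integration by parts gives
$$
|\Psi|\le D\int_0^{2\pi}\frac{R_0\,d\phi}{|z-e^{i\phi}|^2}=\frac{\pi D}{\sinh(1/M)}\le\pi e^{-\lambda}.
$$
Let $B(z)=\prod_mR_0(z-z_m)/(R_0^2-\bar z_mz)$. By the maximum principle, $|\Psi B|\le\pi e^{-\lambda}$ for $|z|\le R_0$.

Choose $R\in[e^{-\lambda/(4M)},e^{-\lambda/(5M)}]$ different from all $|z_m|$. By Jensen's formula, the nonnegative function $\ln(1/|B|)$ has mean at most $M\ln(R_0/R)\le1+\lambda/4$ on $|z|=R$. On at least half of that circle, therefore, $|\Psi|\le\pi e^{2-\lambda/2}<1/4$. There,
$$
\sum_mw_m\frac{R^2-|z_m|^2}{|z-z_m|^2}=1+2\operatorname{Re}\Psi\ge\frac12.
$$
The fractions with $|z_m|>R$ are negative. The others are positive and have mean one on the circle. Hence the points with $|z_m|<R$ carry weight at least $1/4$, and they satisfy $\varepsilon_m\ge c\varepsilon$.

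For such a point, choose a half-circle that starts in the direction of $z_m$ and does not contain $1$ in its interior. Place the free end of the arc on it, at angular distance $d\in[\varepsilon_m,\pi/2]$. The angular ranges $(0,d)$ and $(d,2d)$ then lie in complementary arcs, so $G_m(1-G_m)\ge c\varepsilon_m/d$. Integration over $d$ gives $g[G_m(1-G_m)]\ge c\varepsilon_m\ln(e/\varepsilon_m)\ge c\varepsilon\Lambda$. Summing over these points proves (ii). ∎

The second ingredient shows that the errors caused by $D$ and $W$ cannot cancel.

**Lemma 5.** *For small $\Delta$, every design satisfies $D/L+W/L^2\le C(E(Q)+\sqrt\Delta)$.*

*Proof.* Write $E=E(Q)$. The constant drive $-A/8$ has the profile $\rho_*=\sqrt{(\xi-A/8)_+}/\pi$. Since $\mathcal N[\rho_*]\le C\Delta$, Eq. (9) gives $\mathcal M[\rho_*]\le E+C\Delta$.

Let $h_0=\sqrt A/(4L)$, $h\in\{h_0,h_0/2\}$ and $|\xi_0|\le\sqrt\Delta$. Apply Lemma 3 with $P=1/h$ at the two thresholds $\xi_0\pm\Delta^2$. For small $\Delta$, we have $y_0\le\Delta^2$. Both profiles satisfy $\rho-\min(\rho,h)\le4\rho_*$. By subadditivity, (9) holds for $\min(\rho,h)$ with right side $C(E+\Delta)$.

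The two clipped profiles enclose the step $h\mathbf 1_{\xi>\xi_0}$, and their values of $\mathcal N$ differ by $O(\Delta)$. Monotonicity now gives
$$
\Big|F(h)G(\xi_0)-\sum_mw_mF(hG_m(\xi_0))\Big|\le C(E+\sqrt\Delta). \tag{14}
$$
This extends to all real $\xi_0$. Indeed, both terms are monotone in $\xi_0$ with values in $[0,F(h)]$, and $G(\pm\sqrt\Delta)$ is within $\sqrt\Delta$ of its limit at $\pm\infty$.

Dividing (14) by $F(h)\asymp1/L$ yields
$$
\Big|G-\sum_mw_mG_m-\sum_mw_mG_m(1-G_m)\frac{\beta h}{1+\beta hG_m}\Big|\le CL(E+\sqrt\Delta).
$$
The last fraction increases by at least $c/L$ from $h=h_0/2$ to $h=h_0$. Subtraction gives $W\le CL^2(E+\sqrt\Delta)$. Substituting this back gives $D\le CL(E+\sqrt\Delta)$. ∎

*Proof of Theorem 3.* Suppose first that $\ln M\le L/4$. Then $\Lambda\le CL$, so the right side of (12) is comparable to $\varepsilon\Lambda/L^2$. Also $\varepsilon\Lambda\ge c\ln(2M)/M$, and $\sqrt\Delta=o(1/(ML^2))$ uniformly in this range. Lemma 2 with $\delta=\sqrt\Delta$ and Lemma 4(i) give, for the design (13),
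$$
E\le C\Big(\frac{e^{-\lambda}}{ML}+\frac{\varepsilon\Lambda}{L^2}+\sqrt\Delta\Big)\le\frac{C\varepsilon\Lambda}{L^2},
$$
where we used $e^{-\lambda}\le\ln(2M)/L$.

If $\ln M>L/4$, cut the line at $\pm\sqrt\Delta$. Divide each of the three pieces into $\lfloor M/3\rfloor$ intervals of equal $g$-mass, and represent each interval by one of its points with that weight. Since $e^{-Z}$ is monotone, Lemma 1 bounds the bracket in (6) by $C(\alpha+s/L+\sqrt\Delta)/M$. Hence $E\le C/(ML)$.

For the lower bound, suppose that $\lambda\ge20$. Then $\ln(2M)/L\le2e^{-\lambda}$, so we are in the first range above. If $D\le e^{-\lambda/2}/M$, Lemma 4(ii) with $\lambda/2$ in place of $\lambda$ gives $W\ge c\varepsilon\Lambda$. Otherwise,
$$
\frac{\varepsilon\Lambda}{L^2}\le\frac{C\lambda\ln2M}{ML^2}\le\frac{C\lambda e^{-\lambda}}{ML}\le\frac{CD}{L}.
$$
In both cases, Lemma 5 gives $E\ge c\varepsilon\Lambda/L^2$.

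If $\lambda<20$, then $\varepsilon\asymp1/M$ and $\Lambda\asymp\ln2M$. The required bound is then Theorem 4, proved independently below. ∎

## VI. Multi-Soliton Inputs and the Limit of Many Sub-Populations

A single step that is sharp on the scale $\Delta/M$ has a height of order at most $1/(L+\ln M)$. For large $M$, this loses a logarithm. We recover it with inputs that create many steps at once.

**Theorem 4.** *For $\beta,\Delta_*>0$ there is $\gamma=\gamma(\beta,\Delta_*)>0$ with the following property. If $\Delta\le\min\{\Delta_*,\gamma A\}$, every design with $M$ sub-populations satisfies*
$$
E(Q)\ge\frac{c\ln2M}{ML(L+\ln2M)},\qquad c=c(A,\beta,\Delta_*).
$$

By (6), $M$ homogeneous groups placed in intervals of equal mass always achieve $E\le1/M$. Thus, for any fixed $\Delta$ and sufficiently large $A$, the best convergence rate is exactly $1/M$.

Put $b=A/2$. For a finite positive measure $\sigma$ on $[-b/2,b/2]$, define
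$$
\rho_\sigma(\xi)=\frac{\sqrt{(\xi-b)_+}}{\pi}+\int\Theta(\xi,\xi')\,d\sigma(\xi'),\qquad
\Theta=\begin{cases}\mathbf 1_{\xi>\xi'},&\xi\le b,\\[2pt] \frac2\pi\arctan\sqrt{\frac{b-\xi'}{\xi-b}},&\xi>b.\end{cases}
$$
The kernel $\Theta$ is nonincreasing in $\xi'$, and $|\partial_{\xi'}\Theta|\le1/b$ for $\xi>b$.

**Lemma 6.** *Suppose that*
$$
\int\ln\frac{6b}{|\xi-\xi'|}\,d\sigma(\xi')\le\frac{\sqrt b}{2}\qquad\text{for }|\xi|\le b/2. \tag{15}
$$
*Then $\rho_\sigma$ is a uniform limit of profiles of admissible periodic drives.*

*Proof.* We use the following standard facts about reflectionless potentials [13–15]. For finitely many distinct $\kappa_j>0$, give each set $S$ of indices the weight
$$
\prod_{j\in S}e^{-2\kappa_jt}\prod_{\substack{i,j\in S\\ i<j}}\Big(\frac{\kappa_i-\kappa_j}{\kappa_i+\kappa_j}\Big)^2.
$$
Let $\mathcal T(t)$ be the sum of the weights, $p_t(S)$ the normalized weights, and $q=2\partial_t^2\ln\mathcal T$. Then $0\le q\le2\max_j\kappa_j^2$, and the negative eigenvalues of $-\partial_t^2-q$ are exactly the $-\kappa_j^2$. Moreover,
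$$
\psi_k=e^{ikt}\sum_Sp_t(S)\prod_{j\in S}\frac{k-i\kappa_j}{k+i\kappa_j} \tag{16}
$$
solves $\ddot\psi+(q+k^2)\psi=0$.

By (15), $\sigma$ has no atoms. For large $P$ and $1\le j\le P\sigma(\mathbb R)$, choose $\xi'_j\in[-b/2,b/2]$ with $\sigma((-\infty,\xi'_j])=j/P$, and put $\kappa_j=\sqrt{b-\xi'_j}$. For each $j$,
$$
\sum_{i\ne j}\ln\frac{\kappa_i+\kappa_j}{|\kappa_i-\kappa_j|}\le\sum_{i\ne j}\ln\frac{6b}{|\xi'_i-\xi'_j|}\le\frac{P\sqrt b}{2}.
$$
The last step compares each term with the integral (15) over the adjacent interval of mass $1/P$ on the side facing $\xi'_j$. Comparing the weights of $S$ and $S\cup\{j\}$, we get
$$
p_t(j\in S)\le e^{-2\kappa_jt},\qquad p_t(j\notin S)\le e^{2\kappa_jt+P\sqrt b}.
$$
Since $\kappa_j\ge\sqrt{b/2}$, for large $P$ the empty set has probability at least $3/4$ when $t\ge0.1P$. The same holds for the full set when $t\le-0.9P$.

Let $a=-b+q$ on the window $[-0.9P,0.1P)$, repeated periodically. This drive is admissible because $q\le3b$. We count the zeros of real solutions in the window.

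For $\xi=b+k^2>b$, the factors in (16) have modulus one. On each side of the window, the argument of $e^{-ikt}\psi_k$ therefore stays within $\pi/6$ of its limit. The Wronskian $\operatorname{Im}(\bar\psi_k\dot\psi_k)=k$ shows that $\psi_k$ never vanishes and that its argument increases. The total change of $\arg(e^{-ikt}\psi_k)$ over the line is $2\sum_j\arctan(\kappa_j/k)$. Indeed, this holds modulo $2\pi$ by (16), and both sides are continuous in $k$ and vanish as $k\to\infty$. Every nonzero real solution thus has
$$
kP/\pi+(2/\pi)\sum_j\arctan(\kappa_j/k)+O(1)
$$
zeros in the window.

For $\xi=b-\chi^2<b$ with $\chi>0$, Sturm's oscillation theorem gives $\#\{j:\xi'_j<\xi\}+O(1)$ zeros on the line. The numbers $f_j=(\chi-\kappa_j)/(\chi+\kappa_j)$ lie in $(-1,1)$. Equation (16) with $k=\pm i\chi$ yields, after rescaling, the solutions
$$
e^{-\chi t}\sum_Sp_t(S)\prod_{j\in S}f_j,\qquad e^{\chi t}\sum_Sp_t(S)\prod_{j\notin S}f_j.
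$$
The first is positive to the right of the window, and the second to its left. Hence at most two zeros of any nonzero solution lie outside the window.

In both cases, each period contains $P\rho_\sigma(\xi)+O(1)$ spikes, uniformly in $\xi$. The value $\xi=b$ follows by monotonicity. The profile is therefore within $C/P$ of $\rho_\sigma$. ∎

*Proof of Theorem 4.* Adding sub-populations of zero weight, we may assume that $M$ exceeds a large constant. We take $\gamma\le1/12$. From now on, positions and widths on the $\xi$ axis are measured in units of $\Delta$. Put
$$
K=\Big\lceil\frac{\ln M}{L}\Big\rceil,\qquad h=\frac{c_0}{KL},\qquad \ell=\sqrt{\frac{\ln M}{KM}},
$$
with a small constant $c_0\le1$. Since $\max\{L,\ln M\}\le KL\le L+\ln M$, it suffices to prove $E(Q)\ge c(Kh\ell)^2$.

*Staircase profiles.* Let $\sigma$ consist of atoms of mass $h$ in $[-3/2,5/2]$, with at most six in any interval of length $1/K$. Spread each atom uniformly over an adjacent interval of length $\omega=e^{-L}M^{-2}$, either all to the left or all to the right.

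In (15), the atoms within distance $2/K$ contribute at most $Ch(L+\ln M)$. The others contribute at most $Ch\sum_{j\le4K}(L+\ln(4K/j))\le ChKL$. For small $c_0$, both spread measures therefore satisfy (15), and their mass is at most one. Their profiles enclose $\rho_\sigma$, and their values of $\mathcal N$ differ by at most $CKh\omega$. By (9) and monotonicity,
$$
|\mathcal N[\rho_\sigma]-\mathcal M[\rho_\sigma]|\le E(Q)+CKh\omega\le E(Q)+C(Kh\ell)^2/M. \tag{17}
$$
Moving an atom leftward across an interval $I$, open on the left, raises $\rho_\sigma$ by $h$ on $I$. On the tail, meaning unscaled offsets above $b$, it raises $\rho_\sigma$ by between $0$ and $2\gamma h|I|$. It has no other effect.

Divide $(0,1]$ into $K$ equal cells, and these into equal bins of length $u$, with $12M\le1/u\le13M$. Fix $\theta=F'(1)/(64\pi\beta)$. Call a sub-population *narrow* if $\Delta_m\le\theta u$, and *broad* otherwise.

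*Case 1: the broad sub-populations contribute at most $\theta$ to $\nu((0,1])$.* Discard the bins at distance less than $u$ from a narrow center. There are at most $3M$ of these, which is at most a quarter of all bins. The remaining bins have total $\nu$-mass at most $2\theta$. At least half of all bins therefore have $\nu$-mass at most $8\theta u$.

Choose such bins in $K'\ge K/2$ different cells. Put one atom at the right end of each, and move it to the left end. Then $\mathcal N$ increases by at least $F'(1)K'hu/(2\pi)$, whereas $\mathcal M$ increases by at most $\beta K'hu(8\theta+2\gamma)$. For $\gamma\le4\theta$, the difference is at least $cKh/M$. This is at least $c(Kh\ell)^2$, because $h\ln M\le1$. Equation (17) gives the claim.

*Case 2: they contribute more than $\theta$.* Call a broad sub-population *active* if $g_m((0,1])\ge\theta/2$. The active ones have total weight at least $\theta/2$, and their centers and widths are bounded in terms of $\theta$. Hence $g_m[\rho_\sigma]$ is bounded for them in terms of $\beta$ and $\Delta_*$.

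Let $y$ be uniform in $[0,1/K)$, and put $y_j=y+j/K$ for $-K\le j<2K$. For large $M$ we have $\ell<1/(2K)$, so the sets
$$
I_-=\bigcup_j(y_j-\ell,y_j],\qquad I_+=\bigcup_j(y_j,y_j+\ell]
$$
are disjoint. We claim that every active sub-population satisfies
$$
\mathbb E_y\big[g_m(I_-)g_m(I_+)\big]\ge c(\theta)(K\ell)^2. \tag{18}
$$

If $\Delta_m\ge\ell/e$, a shift by $\ell$ changes the density of $g_m$ by a bounded factor, so $g_m(I_-)\ge cg_m(I_+)$. Also $\mathbb E_yg_m(I_+)\ge K\ell\theta/2$, and Jensen's inequality gives (18).

If $\theta u<\Delta_m<\ell/e$, activity forces the center into $[-1/2,3/2]$ for large $M$. When a grid point lies at distance $d\in[\Delta_m,\ell]$ to the right of the center, we have $g_m(I_-)\ge1/4$ and $g_m(I_+)\ge\Delta_m/(5\pi d)$. Such distances occur with probability density $K$, so the mean in (18) is at least $cK\Delta_m\ln(\ell/\Delta_m)$. This expression increases with $\Delta_m$ in the present range, and $\ell/u\ge\sqrt M$. It is therefore at least $c(\theta)K\ln(M)/M=c(\theta)(K\ell)^2$.

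By (18), we can fix $y$ with $\sum_{\rm active}w_mg_m(I_-)g_m(I_+)\ge c(\theta)(K\ell)^2$. Start with atoms at all $y_j$ and all $y_j+\ell$, and call the profile $\rho$. Moving the first family left by $\ell$ adds a function $\varphi_-\ge h\mathbf 1_{I_-}$. Moving the second adds $\varphi_+\ge h\mathbf 1_{I_+}$. We compare the mixed difference
$$
\mathcal M[\rho+\varphi_-]+\mathcal M[\rho+\varphi_+]-\mathcal M[\rho]-\mathcal M[\rho+\varphi_-+\varphi_+]
$$
with the corresponding one for $\mathcal N$.

Each sub-population contributes $w_mg_m[\varphi_-]g_m[\varphi_+]$ times an average of $-F''>0$. The mixed difference of $\mathcal M$ is thus at least $c(\beta,\Delta_*)(Kh\ell)^2$. In $\mathcal N$, the product $\varphi_-\varphi_+$ vanishes except on the tail, so the mixed difference is at most $2\beta^2(6\gamma Kh\ell)^2$. For small $\gamma(\beta,\Delta_*)$, the two differ by at least $c(Kh\ell)^2$. Applying (17) to the four profiles completes the proof. ∎

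## VII. Conclusion

We determined the worst-case accuracy of the three mean-field approximations of [4] for depressing synapses and small heterogeneity. Bounded inputs can turn excitability differences of size $\Delta$ into firing rate differences of size $\sqrt A/\ln(A/\Delta)$, and asymptotically no more. This fixes the leading heterogeneity error of the Poissonian and adiabatic models, including its constant.

For slow depression, a division into sub-populations must reproduce the Lorentzian accurately while keeping its components narrow. Lemma 4 gives the trade-off between these aims, and Theorem 3 gives the resulting optimal error. For $\ln M\le L/4$, the optimum is reached, up to a constant factor, by Eq. (13), which only requires evaluating a tangent at complex arguments. At fixed heterogeneity and sufficiently large input amplitude, no choice of nonnegative weights, centers and widths converges faster than $1/M$.

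These results concern the least favorable bounded input, so they do not contradict the agreement found for particular protocols in [4,6]. The upper bounds compare network and model under the same drive, and recurrent feedback may amplify the error they describe. We have not optimized the constants in Theorems 3 and 4, and facilitating synapses remain to be treated.
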